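\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sl}{{\rm Sl}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\mh}{\mathfrak h}
\newcommand{\ma}{\mathfrak a}
\newcommand{\ml}{\mathfrak l}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\msl}{\mathfrak{sl}}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lema}[teo]{Lemma}
\newtheorem{coro}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[teo]{Definition}
\newtheorem{explo}[teo]{Example}
\newenvironment{profe}{\noindent{\bf Proof:}}{\hfill$\square$\vspace{3mm}}

\begin{document}

\title{On controllability and invariant control sets for systems with a geodesic drift on $\PP^{n-1}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} A matrix of rank one induces on projective space a vector field whose trajectories run along the geodesics through one point. For $n\geq5$ we give a necessary and sufficient condition for controllability on $\Sl(n,\R)$ of every system with such a drift, arbitrary control matrices and unrestricted controls. Under the Lie algebra rank condition there are exactly three obstructions: a convex cone in $\R^n$, an indefinite quadratic form, and an explicit case in which the control matrices generate a circle. We also compute the flag type of the system. The proof rests on a rigidity theorem for analytic families of matrices of rank one. As a second application, for $n\geq4$ we consider gradient vector fields of rank one whose attractors form a connected analytic submanifold of $\PP^{n-1}$, of dimension at least two and contained in no hyperplane. We prove that the invariant control set is the geodesic convex hull of the attractors. For closed curves of attractors this can fail.

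\textbf{MSC 2020.} 93B05, 22E46, 20M20, 15B48.

\section{Introduction}

A basic problem of geometric control theory is to decide whether the system
\begin{equation}\label{sys}
\dot g=(A+u_1B_1+\cdots+u_lB_l)\,g,\qquad g\in\Sl(n,\R),\quad u\in\R^l,
\end{equation}
is controllable and, if it is not, to find its invariant control sets (see Elliott \cite{El} and Colonius and Kliemann \cite{CK}). The answer is known for $n=2$ (see Braga Barros et al.\ \cite{BB}). For general $n$ there are sufficient conditions, which require some regularity of the control matrices (see Jurdjevic and Kupka \cite{JK}, Gauthier and Bornard \cite{GB}, and dos Santos and San Martin \cite{DS}). Castelani, Cossich, Santana and Viscovini \cite{CCSV}, extending \cite{RSMS}, proved that under the Lie algebra rank condition the system fails to be controllable exactly when it preserves a convex cone in some exterior power $\bigwedge^k\R^n$. This leaves the problem of deciding, from the matrices, whether such a cone exists.

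Rodrigues, San Martin and Santana \cite{RSS} singled out a class of vector fields for which explicit answers can be expected, namely those whose trajectories follow geodesics towards an attractor. They described invariant control sets of several such systems on $S^3$ and suggested that, in general, the invariant control set is the convex hull of the attractors. On $\PP^{n-1}$ the fields of this kind induced by $\Sl(n,\R)$ come from matrices of rank one, $x\mapsto\phi(x)v$, and \cite{RSS} considers an instance of \eqref{sys} with such a drift. There is a difficulty here which does not appear on the sphere. A point $x$ moves towards $v$ or towards $-v$ according to the sign of $\phi(x)$, and the invariant sets need not be convex.

The main result of this paper (Theorem \ref{main}) solves the controllability problem for \eqref{sys} when $n\geq5$, the drift is the traceless part of a matrix $v\otimes\phi$ of rank one, and $B_1,\dots,B_l$ are arbitrary. Let $H$ be the closed group generated by the control matrices and put $f(h)=\phi(hv)$. Under the rank condition, the system is controllable except in three situations:
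\begin{itemize}
\item[(a)] $f$ does not change sign on $H$;
\item[(b)] $H$ preserves a nondegenerate indefinite form $Q$ with $\phi=Q(v,\cdot)$;
\item[(c)] $H$ is a circle containing $-I$, $\phi(v)\neq0$, $f$ has exactly two zeros, and one further explicit function of one variable is nonpositive.
\end{itemize}
We also find the flag type in all cases. When $f\geq0$, the invariant control set in $\PP^{n-1}$ is the convex hull of the $H$-orbit of the attractor. The same criterion holds for a drift with bounded flow and one bounded nonnegative control of rank one. For $n=4$ our proof covers all systems except those with $\dim H=1$ and $\phi(v)\neq0$.

These results follow from a rigidity theorem (Theorem \ref{general}). It says that, for $n\geq4$, an irreducible connected analytic family of matrices of rank one, of dimension at least two, preserves a cone in an exterior power only for one of two reasons: a convex cone in $\R^n$ or a quadratic form. For gradient fields whose attractors form such a family, this proves the convex hull description suggested in \cite{RSS} (Corollary \ref{hull}). Example \ref{circle} shows that the description can fail for curves.

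We argue by induction on $n$. A matrix of rank one and trace one acts on $\bigwedge^k\R^n$ as a projection which preserves the cone. Compressing the family by this projection lowers both $n$ and $k$ by one. The induction starts at $n=4$, where the curvature of a natural connection forces a three-dimensional cone to be round. Two limits of products of projections are used. They are borrowed from quantum mechanics, where they are known as the Zeno limit \cite{MS} and Kato's adiabatic transport \cite{Ka}. The semigroups in (b) are classical (see \cite{HN}). For $k=n-1$ the rigidity theorem is related to the characterizations of ellipsoids by flat shadow boundaries, which go back to Blaschke; see \cite{JMM,Za} for recent local versions. We do not use those results. In discrete time, controllability with a control matrix of rank one was studied by different methods in \cite{EM}.

Section 2 collects the facts we need on semigroups and cones. The rigidity theorem is proved in Section 3 and the controllability criterion in Section 4. Section 5 describes invariant control sets and contains the examples.

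\section{Background}

Let $V=\R^n$. The semigroup $S$ of a family of matrices in $\msl(n,\R)$ is generated by their exponentials at nonnegative times, and it is connected. The family is {\it controllable} if $S=\Sl(n,\R)$. It satisfies the {\it Lie algebra rank condition} (LARC) if it generates $\msl(n,\R)$. This is necessary for controllability and implies ${\rm int}\,S\neq\emptyset$.

Suppose that ${\rm int}\,S\neq\emptyset$. We recall the following facts from San Martin \cite{SM} and San Martin and Tonelli \cite{ST} (see also \cite[Sections 1 and 2]{CCSV}). Each flag manifold contains a unique invariant control set, namely $\bigcap_x\cl(Sx)$. It is closed and has nonempty interior, and it is the whole manifold only if $S=\Sl(n,\R)$. The {\it flag type} $\Theta(S)$ is the smallest subset of $\{1,\dots,n-1\}$ such that the invariant control set of complete flags is the preimage of the invariant control set of flags with dimensions in $\Theta(S)$. The invariant control sets in the other flag manifolds are projections of the one of complete flags.

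A cone is {\it proper} if it is closed, convex, contains no line and has nonempty interior. The dual cone of $K$ is denoted by $K^*$.

\begin{teo}[{\cite[Proposition 5 and Theorems 6, 9, 10]{CCSV}}]\label{cones}
Let $S\subset\Sl(n,\R)$ be a connected semigroup with nonempty interior and let $1\leq k\leq n-1$. Every $S$-invariant closed convex cone in $\bigwedge^kV$, other than $\{0\}$ and $\bigwedge^kV$, is proper. Such a cone exists if and only if $k\in\Theta(S)$. Moreover, $S=\Sl(n,\R)$ if and only if $\Theta(S)=\emptyset$.
\end{teo}

For a matrix $Y$ let $\hat Y$ be the induced derivation of $\bigwedge^kV$, where $1\leq k\leq n-1$. For a proper cone $K\subset\bigwedge^kV$ put
$$L(K)=\{Y\mid e^{\tau\hat Y}K\subset K\hbox{ for all }\tau\geq0\}.$$
A family of matrices is {\it $k$-positive} if it is contained in $L(K)$ for some proper cone $K\subset\bigwedge^kV$. We use four elementary facts.

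\begin{itemize}
\item[(F1)] $L(K)$ is a closed convex cone. It contains the scalar matrices and every $Y$ with $\hat YK\subset K$. The forward flow of $\dot\omega=\hat Y(\tau)\omega$ preserves $K$ if $Y(\tau)\in L(K)$ is continuous.
\item[(F2)] Orient $V$ and let $K^\vee=\{\eta\in\bigwedge^{n-k}V\mid\omega\wedge\eta\geq0\hbox{ for all }\omega\in K\}$. Then $L(K^\vee)=-L(K)$. So $\Gamma$ is $k$-positive if and only if $-\Gamma$ is $(n-k)$-positive.
\item[(F3)] Let $X=v\otimes\phi$, that is, $Xx=\phi(x)v$. Then $\hat X\omega=v\wedge\iota_\phi\omega$ and $\hat X^2=(\tr X)\hat X$. The eigenvalues of $\hat X$ are $0$ and $\tr X=\phi(v)$. If $\tr X\geq0$, then $\{e^{\tau\hat X}\mid\tau\geq0\}=1+\R_{\geq0}\hat X$, so that $X\in L(K)$ if and only if $\hat XK\subset K$.
\item[(F4)] The spectral radius of a linear map preserving a proper cone is an eigenvalue \cite{Va}. Hence, if the spectrum of such a map is $\{\lambda,\mu\}\subset\R$, then $\lambda+\mu\geq0$.
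\end{itemize}

We write $X^0$ for the traceless part of $X$. The matrices $X=v\otimes\phi$ and $X^0$ induce the same vector field on $\PP^{n-1}$. Its trajectories lie on the projective lines through $[v]$. If $\phi(v)\geq0$, all those outside $\ker\phi$ converge to $[v]$, which we call the {\it attractor}. The {\it index} of a nondegenerate symmetric form is its number of positive squares.

\begin{defin}
An {\it analytic family} is a set $\Gamma=\{X_t=v_t\otimes\phi_t\mid t\in N\}$, where $N$ is a connected real analytic manifold and $v:N\to V\setminus\{0\}$ and $\phi:N\to V^*\setminus\{0\}$ are analytic. The family is {\it irreducible} if the $v_t$ span $V$ and the $\phi_t$ span $V^*$. Its {\it dimension} is the maximal rank of the map $t\mapsto([v_t],[\phi_t])$. It is {\it polar} for a nondegenerate symmetric form $Q$ if $\phi_t$ is a positive multiple of $Q(v_t,\cdot)$ for every $t$.
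\end{defin}

By analyticity, none of these three properties changes when $N$ is replaced by a coordinate ball. If $\Gamma$ is irreducible, a matrix having every $v_t$ as an eigenvector is scalar, because the eigenvalue is continuous in $t$. In particular, $Q$ is unique up to a positive factor.

\begin{lema}\label{larc}
If an irreducible analytic family has an element of nonzero trace, then the matrices $X_t^0$ generate $\msl(n,\R)$.
\end{lema}
\begin{profe}
Scale this element so that $X_s^2=X_s$, and put $\pi=I-X_s$. The components of $X_t$ in the eigenspaces of ${\rm ad}X_s$ for $\mp1$ are $\phi_t(v_s)\,\pi v_t\otimes\phi_s$ and $\phi_s(v_t)\,v_s\otimes\phi_t\pi$. The scalar factors are nonzero for a dense set of $t$. So these components span the two eigenspaces, which generate $\msl(n,\R)$.
\end{profe}

\section{General theorem}

\begin{teo}\label{general}
Let $n\geq4$ and let $\Gamma$ be an irreducible analytic family. Assume that $\Gamma$ has dimension at least two, or that all its elements have trace zero. Then, for $1\leq k\leq n-1$, the family is $k$-positive if and only if one of the following holds:
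\begin{itemize}
\item[(i)] $k=1$ and $\phi_s(v_t)\geq0$ for all $s,t$;
\item[(ii)] $k=n-1$ and $\phi_s(v_t)\leq0$ for all $s,t$;
\item[(iii)] $\Gamma$ is polar for a form of index $k$.
\end{itemize}
\end{teo}

We begin with the part that needs no assumption on the dimension.

\begin{lema}\label{easy}
For an irreducible analytic family, each of (i), (ii), (iii) implies $k$-positivity. If $\Gamma\subset L(K)$ with $K\subset V$ and all traces are nonnegative, then $v_t\in K$ and $\phi_t\in K^*$ for all $t$, after replacing $K$ by $-K$ if necessary. In particular (i) holds. Dually, an $(n-1)$-positive family with nonpositive traces satisfies (ii).
\end{lema}
\begin{profe}
Under (i) the closed convex cone generated by the $v_t$ is proper and is preserved by every $X_t$. Case (ii) follows by (F2).

Let $Q$ have index $k$. The $k$-planes on which $Q$ is positive definite are the graphs of strict contractions. They form a bounded convex open subset of an affine chart of the Grassmannian. Oriented continuously, they generate a proper cone $K_Q\subset\bigwedge^kV$. If $Q(Yx,x)\geq0$ for all $x$, then $Q(x,x)$ does not decrease along the flow of $Y$, and so $Y\in L(K_Q)$. This applies to the elements of a polar family, and also to $\so(Q)$.

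Finally, suppose that $\Gamma\subset L(K)$ with $K\subset V$ and nonnegative traces. By (F3), $X_tK\subset K$. Hence $(v_t,\phi_t)\in\pm(K\times K^*)$, and the sign is constant because $N$ is connected.
\end{profe}

\subsection{Nilpotent families}

\begin{prop}\label{nil}
Let $\Gamma$ be an irreducible analytic family with all traces zero. If $\Gamma\subset L(K)$ for a proper cone $K\subset\bigwedge^kV$, with $2\leq k\leq n-2$, then $\Gamma$ is polar for a form of index $k$.
\end{prop}
\begin{profe}
Write $G_{st}=\phi_s(v_t)$ and $j=k-1$. Fix $r\in N$, and take $s$ in the dense open set $N'$ where $G_{rs}G_{sr}\neq0$. Let $U=\ker\phi_r\cap\ker\phi_s$. In a suitable basis $e_1,e_2$ of ${\rm span}(v_r,v_s)$ we have $X_r=E_{12}$ and $X_s=G_{rs}G_{sr}E_{21}$, both being zero on $U$. The operators $\hat X_r$ and $\hat X_r\hat X_s\hat X_r=G_{rs}G_{sr}\hat X_r$ preserve $K$. Hence $G_{rs}G_{sr}>0$, and $\hat E_{12},\hat E_{21}$ preserve $K$.

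The products $\Pi_1=\hat E_{12}\hat E_{21}$ and $\Pi_2=\hat E_{21}\hat E_{12}$ are projections onto $e_1\wedge\bigwedge^jU$ and $e_2\wedge\bigwedge^jU$. So $\Pi_iK$ is a proper cone in the image of $\Pi_i$. For $X\in\Gamma$ let $x_{11},x_{22},\bar X$ be the diagonal blocks of $X$ in $\R e_1\oplus\R e_2\oplus U$. Identify the image of $\Pi_i$ with $\bigwedge^jU$. Then
\begin{equation}\label{block}
\Pi_i\hat X\Pi_i=x_{ii}+\hat{\bar X},\qquad\tr\bar X=-x_{11}-x_{22}.
\end{equation}
Since $0<j<\dim U$, these two operators have spectra $\{x_{11},-x_{22}\}$ and $\{x_{22},-x_{11}\}$. Both preserve proper cones, so (F4) gives $x_{11}=x_{22}$. This says that $\tr(X[X_r,X_s])=0$. Therefore
$$G_{rs}G_{st}G_{tr}=G_{sr}G_{ts}G_{rt}\qquad(s\in N',\ t\in N).$$
For $s\in N'$ put $\psi_s=(G_{rs}/G_{sr})\phi_s$, a positive multiple of $\phi_s$. The identity becomes $\psi_s(v_t)=\psi_t(v_s)$. The $v_s$ span $V$ and the $\psi_s$ span $V^*$, so there is a nondegenerate symmetric form $Q$ with $\psi_s=Q(v_s,\cdot)$. Thus $\Gamma$ is polar for $Q$.

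It remains to find the index. Rescale so that $\phi_t=Q(v_t,\cdot)$. Now $U$ is the $Q$-orthogonal complement of a hyperbolic plane. Let $w_t$ be the component of $v_t$ in $U$. For $X=X_t$ we have $x_{11}=x_{22}=-\frac12Q(w_t,w_t)$. This is a nonzero multiple of $G_{rt}G_{st}$, so it has a constant sign $\sigma$ on some ball. There \eqref{block} equals $x_{11}\bigwedge^j\varrho_t$, where $\varrho_t$ is the $Q$-reflection of $U$ in $w_t$. Hence $\sigma\bigwedge^j\varrho_t$ is an automorphism of the cone $K'=\Pi_1K$. From now on $t$ stays in this ball and $w_t$ is normalized by $|Q(w_t,w_t)|=1$.

Let $\ml$ be the Lie algebra of the group of isometries of $U$ which map $K'$ to $\pm K'$. Identify $w\wedge y$ with the map $x\mapsto Q(w,x)y-Q(y,x)w$. Differentiating $\varrho_t$ gives $w_t\wedge dw_t\in\ml$, so all the $w_t$ lie in one orbit of the identity component. Fix one of them, $w$, with reflection $\varrho$. Conjugation by $\varrho$ splits $\ml$ as $\ml_w\oplus(w\wedge T)$, where $\ml_ww=0$ and $T\subset w^\perp$. The subspace $\R w+T$ is $\ml$-invariant. It therefore contains every $w_t$ and equals $U$. As $w\wedge w^\perp$ generates $\so(U)$, we get $\ml=\so(U)$.

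Take an orthogonal splitting $U=U_+\oplus U_-$ into a positive and a negative part, with $w$ in one of them. The compact group generated by ${\rm SO}(U_+)\times{\rm SO}(U_-)$ and $\sigma\bigwedge^j\varrho$ preserves $K'$, so it fixes a nonzero vector of $\bigwedge^jU$. Since $0<j<\dim U$, this vector is a combination of those volume elements of $U_+$ and $U_-$ that have degree $j$. The sign of $Q(w,w)$ is $-\sigma$, so $\sigma\bigwedge\varrho$ fixes the volume element of $U_+$ and reverses that of $U_-$. Hence $\dim U_+=j$, and $Q$ has index $k$.
\end{profe}

\subsection{Compression}

In this subsection and the next one, $\Gamma\subset L(K)$ is an irreducible analytic family with $\phi_t(v_t)=1$ for all $t$. Here $K\subset\bigwedge^kV$ is a proper cone and $2\leq k\leq n-1$. Put
$$j=k-1,\qquad U_s=\ker\phi_s,\qquad\pi_s=I-X_s.$$
The operator $\hat X_s$ preserves $K$ and is a projection onto $v_s\wedge\bigwedge^jU_s$. Hence $\hat X_sK=v_s\wedge K_s$ for a proper cone $K_s\subset\bigwedge^jU_s$. For a matrix $Y$ let $\bar Y=\pi_sY|_{U_s}$. Then
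\begin{equation}\label{comp}
\hat X_s\hat Y(v_s\wedge\eta)=v_s\wedge\big(\phi_s(Yv_s)\,\eta+\hat{\bar Y}\eta\big),\qquad\eta\in\textstyle\bigwedge^jU_s.
\end{equation}

\begin{lema}\label{zeno}
If $Y\in L(K)$, then $\bar Y\in L(K_s)$.
\end{lema}
\begin{profe}
For $\tau\geq0$ the maps $(\hat X_se^{\tau\hat Y/i}\hat X_s)^i$ preserve $K$. As $i\to\infty$ they converge to $e^{\tau\hat X_s\hat Y\hat X_s}\hat X_s$. Now use \eqref{comp}.
\end{profe}

In particular, $L(K_s)$ contains the {\it reduced family at $s$},
$$\bar X_t=\bar v_t\otimes\bar\phi_t,\qquad\bar v_t=\pi_sv_t,\quad\bar\phi_t=\phi_t|_{U_s}.$$
On every ball where $\bar X_t$ does not vanish, this is an irreducible analytic family in $U_s$.

\begin{lema}\label{lift}
Suppose that, for every $s$ in a nonempty open set $N_0$, the reduced family at $s$ is polar on some ball for a form $Q_s$ of index $j$. Then $\Gamma$ is polar for a form of index $k$.
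\end{lema}
\begin{profe}
We work in the field of fractions of the analytic functions on $N$. Consider the $n$-dimensional spaces of functions
$$\mathcal L=\{t\mapsto\nu(v_t)\mid\nu\in V^*\},\qquad\mathcal M=\{t\mapsto\phi_t(x)\mid x\in V\},$$
and let $\mathcal L_s,\mathcal M_s$ be their subspaces of functions vanishing at $s$. By analytic continuation, $\bar\phi_t=\rho_s(t)Q_s(\bar v_t,\cdot)$ for an element $\rho_s$ of the field. It is regular and nonzero wherever $\bar X_t\neq0$. Thus $\mathcal M_s=\rho_s\mathcal L_s$.

Choose $s,s'\in N_0$ with $[v_s]\neq[v_{s'}]$ and $[\phi_s]\neq[\phi_{s'}]$. Then $\rho_s$ is regular and nonzero at $s'$, and vice versa. So both $\rho_s$ and $\rho_{s'}$ map $\mathcal L_s\cap\mathcal L_{s'}$ onto $\mathcal M_s\cap\mathcal M_{s'}$. These spaces have dimension $n-2>0$. By the Cayley--Hamilton theorem, $\rho_s/\rho_{s'}$ is a root of a real polynomial, and hence is constant. It follows that $\mathcal M=\mathcal M_s+\mathcal M_{s'}=\rho_s\mathcal L$. In other words,
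$$\phi_t=\rho(t)Q(v_t,\cdot)$$
for a nondegenerate bilinear form $Q$. The function $\rho$ is continuous and nowhere zero, and we may take $\rho>0$.

Let $r\in N_0$. For $x\in U_r$ we have $Q(v_r,x)=0$, so $\phi_t(x)=\rho(t)Q(\pi_rv_t,x)$. Thus the reduced family at $r$ is related both to $Q|_{U_r}$ and to $Q_r$. On a ball, the vectors $\pi_rv_t$ are eigenvectors with positive eigenvalues of the operator comparing these two forms. Hence $Q|_{U_r}$ is a positive multiple of $Q_r$. The skew part of $Q$ vanishes on $U_r$, so it is divisible by $\phi_r$. Three of the $\phi_r$ are independent, and therefore $Q$ is symmetric. Finally $Q(v_r,v_r)>0$ and $U_r=v_r^\perp$, so the index is $j+1$.
\end{profe}

For $\xi\in T_sN$ put $\alpha(\xi)=\pi_s\,dv(\xi)\in U_s$ and $\beta(\xi)=d\phi(\xi)|_{U_s}$. Call $s$ {\it regular} if $\alpha\neq0$, $\beta\neq0$ and the map $(\alpha,\beta)$ has rank at least two at $s$. If $\Gamma$ has dimension at least two, the regular points form a dense open set.

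When $j=1$ put $(\epsilon,C_s)=(1,K_s)$. When $j=n-2>1$ put $(\epsilon,C_s)=(-1,K_s^\vee)$. In both cases $C_s$ is a proper cone in $U_s$, and $\epsilon\bar X_t\in L(C_s)$.

\begin{lema}\label{sign}
If $j\in\{1,n-2\}$ and $s$ is regular, then $\epsilon\tr\bar X_t<0$ for some $t$.
\end{lema}
\begin{profe}
Otherwise every $\epsilon\bar X_t$ preserves $C_s$, by (F3). In a chart take $t=s+h\xi$. Then $h^{-2}\bar X_t\to\alpha(\xi)\otimes\beta(\xi)$ as $h\to0$. Hence
$$\epsilon\,\nu(\alpha(\xi))\,\beta(\xi)(x)\geq0\qquad(\xi\in T_sN,\ x\in C_s,\ \nu\in C_s^*).$$
Two nonzero linear forms whose product has constant sign are proportional. Since $C_s$ and $C_s^*$ have nonempty interior, all components of $\alpha$ and $\beta$ are multiples of one linear form. This contradicts regularity.
\end{profe}

\subsection{Parallel transport and the case $n=4$}

The spaces $U_s$ form a vector bundle over $N$, with the connection $\nabla x=\pi_s\,dx$. Its curvature is $\pi\,[d\pi(\xi),d\pi(\zeta)]\,\pi$, that is,
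\begin{equation}\label{curv}
R(\xi,\zeta)=\alpha(\xi)\otimes\beta(\zeta)-\alpha(\zeta)\otimes\beta(\xi).
\end{equation}

\begin{lema}\label{par}
The cones $K_s$ are parallel for $\nabla$.
\end{lema}
\begin{profe}
Along a smooth path $X_\tau$, $0\leq\tau\leq1$, solve $P'=[X',X]P$ with $P_0=I$. Then $P_\tau X_0P_\tau^{-1}=X_\tau$, the vector $P_\tau v_0$ is a positive multiple of $v_\tau$, and $P_\tau|_{U_0}$ is the parallel transport. The matrix $P^{-1}P'$ has zero diagonal blocks in $\R v_0\oplus U_0$. By \eqref{comp}, $\hat X_0P_{\tau+h}^{-1}P_\tau\hat X_0=\hat X_0+O(h^2)$ on $\bigwedge^kV$. Consequently
$$\hat X_1\hat X_{(i-1)/i}\cdots\hat X_{1/i}\hat X_0\longrightarrow P_1\hat X_0\qquad(i\to\infty).$$
So the transport maps $K_0$ into $K_1$. Reversing the path gives equality.
\end{profe}

\begin{prop}\label{round}
Let $n=4$, let $N$ be a ball and let $\Gamma$ have dimension at least two. Then each $C_s$ is the cone over an ellipse. For every regular $s$, the reduced family at $s$ is polar on some ball for a form of index $j$.
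\end{prop}
\begin{profe}
Trivialize the bundle by parallel transport along the radii of $N$. This trivialization is analytic. By Lemma \ref{par}, all the $C_s$ become a single cone $C\subset\R^3$. The connection form and the curvature take values in the Lie algebra $\ma$ of the automorphism group of $C$.

Suppose first that $\ma$ has no nonzero nilpotent element. Then its Levi factor is compact. It is not $\so(3)$, which preserves no proper cone. So $\ma$ is solvable, and $[\ma,\ma]$ consists of nilpotent matrices by Lie's theorem. Hence $\ma$ is abelian. On $\ma$ the determinant is the product of the complex weights, and $\det R_s(\xi,\zeta)=0$ by \eqref{curv}. By analyticity in $(s,\xi,\zeta)$, one weight vanishes on all the $R_s(\xi,\zeta)$. Thus their common kernel $D$ is nonzero, and so is the common kernel $D'$ of their transposes. These spaces are $\ma$-invariant, so they define parallel subbundles of $U$ and $U^*$.

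A section $x$ of $D$ satisfies $dx=\nabla x-\beta(x)v$. If $\beta$ vanished identically on $D$, then $D$ would be a constant subspace of $V$ annihilated by every $\phi_s$. This contradicts irreducibility. In the same way, identifying $U_s^*$ with the annihilator of $v_s$, we see that $D'$ does not annihilate $\alpha$ identically. So at some regular point there are $x\in D$ and $\nu\in D'$ such that the linear forms $\theta=\beta(\cdot)(x)$ and $\theta'=\nu\circ\alpha$ are nonzero. By \eqref{curv}, the equations $Rx=0$ and $\nu R=0$ make all components of $\alpha$ multiples of $\theta$, and all components of $\beta$ multiples of $\theta'$. In particular $\theta'$ is a multiple of $\theta$. Hence $(\alpha,\beta)$ has rank one, a contradiction.

Therefore $\ma$ contains a nilpotent $Y\neq0$. We have $Y^2\neq0$, since otherwise $C$ would contain a line $x+\R Yx$. Take $x\in\partial C$ with $Y^2x\neq0$. The closure of the projective orbit of $x$ under $e^{\tau Y}$ is a nondegenerate conic. It lies in the simple closed curve defined by $\partial C$, so it equals that curve. Thus $C_s$ is one half of $\{Q_0\geq0\}$ for a form $Q_0$ of index one.

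Let $s$ be regular. By Lemma \ref{sign} there is a ball on which $\epsilon\bar X_t=w\otimes\psi$ has negative trace, where $w=\bar v_t$ and $\psi=\epsilon\bar\phi_t$. As $\tau\to+\infty$, the map $e^{\tau w\otimes\psi}$ converges to a projection onto $\ker\psi$, which preserves $C_s$. So $\ker\psi\cap C_s$ is two-dimensional, and $\psi$ changes sign at two boundary rays of $C_s$. Invariance also gives $\psi(x)Q_0(w,x)\geq0$ on $\partial C_s$. Hence $Q_0(w,\cdot)$ vanishes on those two rays, and $\psi$ is a positive multiple of it. The reduced family is therefore polar for $\epsilon Q_0$, which has index $j$.
\end{profe}

\subsection{Proof of Theorem \ref{general}}

By Lemma \ref{easy} we need only show that a $k$-positive family which satisfies neither (i) nor (ii) satisfies (iii). If all traces are zero, the same lemma gives $2\leq k\leq n-2$, and Proposition \ref{nil} applies.

Otherwise Lemma \ref{easy} shows that either some trace is positive and $k\geq2$, or some trace is negative and $k\leq n-2$. Passing to $-\Gamma$ by (F2), we may assume the first alternative. Restrict $N$ to a ball and rescale so that $\phi_t(v_t)=1$. For $n=4$ the result follows from Proposition \ref{round} and Lemma \ref{lift}.

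Let $n\geq5$ and assume the theorem for $n-1$. Choose $t_0$ and a plane $T\subset T_{t_0}N$ on which the differential of $([v],[\phi])$ is injective. The spaces $\R v_{t_0}+dv(T)$ and $\R\phi_{t_0}+d\phi(T)$ have dimension at most three. Let $N_0$ be the dense open set of regular $s$ such that $v_s$ is outside the first space and $\phi_s$ is outside the second. For $s\in N_0$, the map $\pi_s$ is injective on the first space and restriction to $U_s$ is injective on the second. So the reduced family at $s$ has dimension at least two near $t_0$. By analyticity the same holds on every ball where it does not vanish.

The reduced family is $j$-positive by Lemma \ref{zeno}. If $j\in\{1,n-2\}$, choose the ball so that $\epsilon\tr\bar X_t<0$ on it, using Lemma \ref{sign}. Then (i) and (ii) are excluded for the reduced family. By induction it is polar for a form of index $j$, and Lemma \ref{lift} gives (iii). \hfill$\square$

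\begin{explo}
The theorem is false for $n=3$. Let $C\subset\R^3$ be the cone over an analytic oval of positive curvature which is not an ellipse. For $[v]$ outside the oval, let $\ker\phi$ be the line through the contact points of the two tangents from $[v]$, with $\phi(v)=1$. The projection $I-v\otimes\phi$ preserves $C$, so $-v\otimes\phi\in L(C)$. We obtain a $2$-positive irreducible family of dimension two with positive traces. If it were polar for $Q$, then letting $[v]$ approach the oval would show that the oval is the conic $Q=0$.
\end{explo}

\section{Controllability on $\Sl(n,\R)$}

Consider the system \eqref{sys} with $A=X^0$, where $X=v\otimes\phi\neq0$. Let $S$ be its semigroup and let $H$ be the closure of the group generated by the $e^{tB_i}$, $t\in\R$. Put
$$f(h)=\phi(hv),\qquad h\in H.$$
When $\phi(v)\neq0$ and $H=\{e^{tB}\}$ has dimension one, we also put
$$\gamma(t)=\frac{\phi\big(B\,e^{t\pi B\pi}\,\pi Bv\big)}{\phi(v)},\qquad\pi=I-\frac{X}{\phi(v)}.$$
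The conditions $\gamma\geq0$ and $\gamma\leq0$ on $\R$ do not depend on the choice of the generator $B$.

\begin{teo}\label{main}
Let $n\geq5$ and suppose that \eqref{sys}, with $A=(v\otimes\phi)^0$, satisfies the LARC. Then the system is not controllable if and only if one of the following holds:
\begin{itemize}
\item[(a)] $f\geq0$ on $H$, or $f\leq0$ on $H$;
\item[(b)] there is a nondegenerate indefinite symmetric form $Q$ such that $\phi=Q(v,\cdot)$ and $B_1,\dots,B_l\in\so(Q)$;
\item[(c)] $\phi(v)\neq0$, $H$ is a circle containing $-I$, $f$ has exactly two zeros on $H$, and $\gamma\leq0$ on $\R$.
\end{itemize}
More precisely, if $\phi(v)\geq0$, then $k\in\Theta(S)$ if and only if one of the following holds:
\begin{itemize}
\item[(1)] $k=1$ and $f\geq0$;
\item[(2)] (b) holds with $Q$ of index $k$;
\item[(3)] $k=2$ and (c) holds;
\item[(4)] $k=n-1$ and $f\leq0$;
\item[(5)] $k=n-1$, $\phi(v)>0$, $\dim H=1$ and $\gamma\geq0$. In this case $f\geq0$ as well.
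\end{itemize}
\end{teo}

Replacing $X$ by $-X$ replaces $S$ by $S^{-1}$ and $k$ by $n-k$, and it preserves each of (a), (b), (c). So the second assertion gives the flag type in all cases and, by Theorem \ref{cones}, implies the first. Two lemmas will deal with the case in which the $H$-orbit of $X$ is a curve.

Since the controls are unrestricted, $H\subset\cl S$. Hence $S$ preserves a proper cone $K$ if and only if $HK=K$ and $X\in L(K)$. In that case $L(K)$ contains the analytic family
$$\Gamma=\{hv\otimes\phi h^{-1}\mid h\in H\}.$$
The span of $Hv$ and the common kernel of the forms $\phi h$ are invariant under $X$ and $H$. By the LARC, $\Gamma$ is irreducible.

\begin{lema}\label{dimone}
If $\phi(v)=1$ and $\Gamma$ has dimension one, then $\dim H=1$.
\end{lema}
\begin{profe}
Let $\mh$ be the Lie algebra of $H$. The subalgebra $\mh_0$ preserving $\R v$ and $\R\phi$ has codimension one. Choose $B\in\mh\setminus\mh_0$. For $Z\in\mh_0$ write $Zv=zv$ and $[Z,B]\equiv\lambda B$ modulo $\mh_0$. Since $\phi(v)=1$, we also have $\phi Z=z\phi$. Induction on $i$, for all $Z\in\mh_0$ simultaneously, gives
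$$ZB^iv\equiv(z+i\lambda)B^iv,\qquad\phi B^iZ\equiv(z-i\lambda)\phi B^i,$$
modulo terms with lower powers of $B$. By irreducibility the $B^iv$ and the $\phi B^i$, $0\leq i<n$, are bases. Hence $0=\tr Z=nz\pm\binom n2\lambda$ for both signs, and $z=\lambda=0$. So $\mh_0$ is an ideal which annihilates $v$. It then annihilates $Hv$, and $\mh_0=0$.
\end{profe}

Suppose now that $\phi(v)=1$ and $H=\{e^{tB}\}$. Write $f(t)$ for $f(e^{tB})$ and $U=\ker\phi$. In the decomposition $V=\R v\oplus U$ let
$$B=\left[\begin{array}{cc}a&c\\b&B_0\end{array}\right],\qquad e^{tB}=\left[\begin{array}{cc}f(t)&q(t)\\p(t)&D(t)\end{array}\right].$$
Then $\gamma(t)=c\,e^{tB_0}b$, and
\begin{equation}\label{ode}
f'=af+cp,\qquad p'=fb+B_0p,\qquad q'=aq+cD,\qquad D'=bq+B_0D.
\end{equation}
By irreducibility, $b$ is cyclic for $B_0$ and $c$ is cyclic for its transpose. The reduced family at $0$ is
\begin{equation}\label{red}
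\bar X_t=p(t)\otimes q(-t),\qquad\tr\bar X_t=1-f(t)f(-t),\qquad\lim_{t\to0}t^{-2}\bar X_t=-b\otimes c.
\end{equation}

\begin{lema}\label{suff}
If $\gamma\geq0$, then $f\geq0$ and $n-1\in\Theta(S)$. If (c) holds, then $2\in\Theta(S)$. Both statements are valid for $n\geq4$.
\end{lema}
\begin{profe}
Let $C\subset U$ be the closed convex cone generated by the vectors $e^{tB_0}b$, $t\in\R$. If $\gamma$ has constant sign, the cyclicity of $b$ and $c$ shows that $C$ is proper. Clearly $\pm B_0\in L(C)$.

Suppose that $\gamma\geq0$, so that $c\in C^*$. Splitting $B$ into its diagonal and off-diagonal parts, we see from (F1) that $B\in L(\R_{\geq0}v+C)$ and $-B\in L(\R_{\geq0}v-C)$. Hence $f(t)\geq0$ and $D(t)C\subset C$ for all real $t$. Let $K$ be the closed convex cone generated by $HC$. Then $\pi K\subset C\subset K$, so $K$ is neither $\{0\}$ nor $V$. It is invariant under $H$ and under $e^{-\tau X}=e^{-\tau}I+(1-e^{-\tau})\pi$ for $\tau\geq0$. Thus $1\in\Theta(S^{-1})$, and $n-1\in\Theta(S)$ by (F2).

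Suppose now that (c) holds, so that $-c\in C^*$. Let $2T$ be the period of $e^{tB}$. Then $e^{TB}=-I$, and $f$ has a single zero $t_0$ in $[0,T]$. So $f>0$ on $J=(t_0-T,t_0)$. On $\bigwedge^2V$ we have
$$\hat Xe^{tB}(v\wedge x)=v\wedge M(t)x\quad(x\in U),\qquad M=fD-p\otimes q,$$
and $M$ has period $T$. By \eqref{ode}, on $J$ the matrix $W=M/f$ satisfies
$$W'=\Big(B_0-\frac{p\otimes c}{f}\Big)W,\qquad W(0)=I,\qquad p(t)=\int_0^tf(\tau)\,e^{(t-\tau)B_0}b\,d\tau.$$
For $t\in J$ positive, $p(t)\in C$, so the coefficient matrix belongs to $L(C)$. For $t\in J$ negative, $p(t)\in-C$, so the negative of the coefficient matrix belongs to $L(C)$. Solving forwards and backwards from $0$, we get $W(t)C\subset C$ on $J$. By continuity and periodicity, $M(t)C\subset C$ for all $t$.

Let $K$ be the closed convex cone generated by $H(v\wedge C)$. Then $\hat XK\subset v\wedge C\subset K$. So $K$ is $S$-invariant and is neither $\{0\}$ nor $\bigwedge^2V$. Hence $2\in\Theta(S)$.
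\end{profe}

\noindent{\bf Proof of Theorem \ref{main}:} Scale $X$ so that $\phi(v)\in\{0,1\}$. Conditions (1), (2) and (4) imply $k\in\Theta(S)$, because the cones constructed in Lemma \ref{easy} are $H$-invariant. For (3) and (5) use Lemma \ref{suff}.

Conversely, let $S$ preserve a proper cone $K\subset\bigwedge^kV$. If $k=1$, Lemma \ref{easy} gives (1), so let $k\geq2$. Suppose that $\Gamma$ is polar for a form $Q$ of index $k$. Then it is also polar for $Q(h\,\cdot,h\,\cdot)$, for each $h\in H$. This form is therefore a positive multiple of $Q$, and equals $Q$ because $\det h=1$. Rescaling $Q$ we obtain (2).

If $\phi(v)=0$, or if $\Gamma$ has dimension at least two, Theorem \ref{general} now gives (2) or (4). By Lemma \ref{dimone} we are left with $\phi(v)=1$ and $H=\{e^{tB}\}$, and we may assume that (2) fails.

Let $K_0\subset\bigwedge^jU$, $j=k-1$, be the compressed cone. By Lemma \ref{zeno}, $\pm B_0$ and all the $\bar X_t$ belong to $L(K_0)$. So does the family
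$$Y_{r,t}=e^{rB_0}p(t)\otimes q(-t)e^{-rB_0},\qquad(r,t)\in\R^2.$$
It is irreducible, and we claim that it has dimension two. For $w=e^{rB_0}p(t)$, equations \eqref{ode} give
$$w\wedge\partial_rw\wedge\partial_tw=f\,e^{rB_0}(b\wedge p\wedge B_0p),\qquad b\wedge p\wedge B_0p=\frac{t^4}{12}\,b\wedge B_0b\wedge B_0^2b+O(t^5).$$
This is not identically zero, since $b$ is cyclic. As $\dim U\geq4$, Theorem \ref{general} applies to $Y_{r,t}$ on any ball centered at a point $(0,t)$ on which it does not vanish.

Suppose that its alternative (iii) occurs on one such ball. Then the reduced family at $0$ is polar on an interval for a form of index $j$. Conjugating by $e^{sB}$ gives the same statement at every $s$, and Lemma \ref{lift} yields (2). So (iii) never occurs, and only two cases remain.

\medskip
{\it Case (i): $j=n-2$ and $\tr\bar X_t\leq0$ for all $t$.}

By (F2) and (F3), the maps $-\bar X_t$ preserve $C=K_0^\vee\subset U$. By \eqref{red}, so does $b\otimes c$. Since $e^{tB_0}C=C$, we get $\gamma\geq0$. This is (5).

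\medskip
{\it Case (ii): $j=1$ and $\tr\bar X_t\geq0$ for all $t$.}

Now $\bar X_t$ and $-b\otimes c$ preserve $C=K_0\subset U$. Changing the sign of $K$ if necessary, we have $b\in C$ and $-c\in C^*$. Hence $\gamma\leq0$.

Let $X_t=e^{tB}Xe^{-tB}$. By \eqref{comp}, the operator $\hat X\hat X_t\hat X$ acts on $U$ as $f(t)f(-t)+\bar X_t$. It preserves $C$ and has spectrum $\{f(t)f(-t),1\}$. From (F4) and \eqref{red} we obtain
$$-1\leq f(t)f(-t)\leq1.$$
Let $\mu_+$ and $\mu_-$ be the largest and the smallest real part of an eigenvalue of $B$. Let $d_\pm+1$ be the largest size of a Jordan block whose eigenvalue has real part $\mu_\pm$. Since $v$ and $\phi$ are cyclic, a polynomial in $d/dt$ annihilates $f$ only if it annihilates $B$. Therefore
$$f(t)f(-t)=t^{d_++d_-}e^{(\mu_+-\mu_-)t}\big(\Phi(t)+o(1)\big)\qquad(t\to+\infty),$$
where $\Phi$ is a nonzero trigonometric polynomial with real frequencies. Such a function does not tend to zero. Hence $\mu_+=\mu_-$ and $d_\pm=0$. As $\tr B=0$, the closed group $H$ is bounded, so it is a circle.

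Let $T>0$ be the least number such that $e^{TB}=\pm I$. By cyclicity, $p(t)$ and $q(t)$ vanish only when $e^{tB}$ is scalar. So for $0<|t|<T$ the map $\bar X_t$ is nonzero and preserves $C$, which forces $p(t)\in\pm C$. Since $p(t)/t\to b$, continuity gives $p(t)\in C$ on $(0,T)$ and $p(t)\in-C$ on $(-T,0)$.

The function $F(t)=e^{-at}f(t)$ is analytic and not constant, and $F'=e^{-at}cp$. It is therefore strictly increasing on $[-T,0]$ and strictly decreasing on $[0,T]$, with $F(0)=1$. If $e^{TB}=I$, then $F(T)$ and $F(-T)$ would be positive numbers less than one with product one. Hence $e^{TB}=-I$, and $f$ has exactly one zero in $[0,T]$. This is (3). \hfill$\square$

\vspace{3mm}
The assumption $n\geq5$ was used only for the family $Y_{r,t}$. So Theorem \ref{main} also holds for $n=4$ when $\phi(v)=0$ or $\dim H\geq2$. We leave the remaining case with $n=4$ open.

The roles of the drift and of the control can be exchanged.

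\begin{coro}\label{neutral}
Let $n\geq5$, and let $B\in\msl(n,\R)$ generate a bounded one-parameter group, with closure $H$. Suppose that the system
$$\dot g=\big(B+u\,(v\otimes\phi)^0\big)g,\qquad u\in[0,1],$$
satisfies the LARC. Then the conclusions of Theorem \ref{main} hold for it.
\end{coro}
\begin{profe}
The semigroup $\{e^{tB}\mid t\geq0\}$ is dense in the compact group $H$. So the system preserves a proper cone $K$ if and only if $\pm B\in L(K)$ and $v\otimes\phi\in L(K)$. These are the cones considered in Theorem \ref{main}.
\end{profe}

\begin{explo}
In Corollary \ref{neutral}, let $B$ have eigenvalues $\pm i\omega_1,\dots,\pm i\omega_d$ with rationally independent frequencies, together with $0$ if $n=2d+1$. Write
$$\phi(e^{tB}v)=r_0+2\,{\rm Re}\sum_{m=1}^dr_me^{i\omega_mt},$$
where $r_0$ is absent if $n=2d$. Here $H$ is a torus of dimension $d\geq2$, so (c) cannot occur. Under the LARC, the system fails to be controllable exactly when $n$ is odd and $|r_0|\geq2\sum_{m\geq1}|r_m|$, or when all the coefficients are real and two of them have opposite signs.
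\end{explo}

\section{Invariant control sets}

For a cone $K\subset V$ we write $[K]$ for the image of $K\setminus\{0\}$ in $\PP^{n-1}$. If $\Theta(S)=\{1\}$ and $[K]$ is the invariant control set in $\PP^{n-1}$, then the facts recalled in Section 2 determine all the others. In each flag manifold, the invariant control set consists of the flags whose smallest member meets $K\setminus\{0\}$.

\begin{lema}\label{star}
Let $S$ be a connected semigroup with nonempty interior. Suppose that $\cl S$ contains $e^{\tau X_t^0}$ for all $\tau\geq0$ and all $X_t$ in an irreducible analytic family. Let $K\subset V$ be an $S$-invariant proper cone with $v_t\in K$ and $\phi_t\in K^*$ for all $t$. Then the invariant control set in $\PP^{n-1}$ is $[K_S]$, for a closed $S$-invariant cone $K_S\subset K$ such that $v_t\in K_S$ and $K_S+\R_{\geq0}v_t\subset K_S$ for all $t$.
\end{lema}
\begin{profe}
The invariant control set lies in the closed invariant set $[K]$. Let $K_S\subset K$ be the cone over it. If $0\neq x\in K_S$, then $\phi_t(x)>0$ for a dense set of $t$. For these $t$, the forward orbit of $x$ under $X_t$ is the ray $x+\R_{\geq0}v_t$. Taking closures proves both assertions for all $t$.
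\end{profe}

\begin{teo}\label{ics}
Suppose that \eqref{sys}, with $A=(v\otimes\phi)^0$, satisfies the LARC and that $f\geq0$. Then its invariant control set in $\PP^{n-1}$ is $[K]$, where $K$ is the closed convex cone generated by $Hv$. If $n\geq5$ and $\dim H\geq2$, then $\Theta(S)=\{1\}$ unless (b) holds.
\end{teo}
\begin{profe}
The cone $K$ is proper and $S$-invariant, and $\phi h^{-1}\in K^*$ for all $h\in H$. By Lemma \ref{star}, $K_S$ contains all finite nonnegative combinations of points of $Hv$, so $K_S=K$. The last assertion follows from Theorem \ref{main}.
\end{profe}

\begin{explo}
Let $n\geq5$, let $H={\rm SO}(n-1)$ fix $e_1$, and let $X=vv^t$ for a unit vector $v$ at an angle $\theta\in(0,\pi/2)$ from $e_1$. The LARC holds by Lemma \ref{larc}, and $\min f=\cos2\theta$. For $\theta\leq\pi/4$ the invariant control set is the spherical dome of radius $\theta$ around $[e_1]$. For $\theta>\pi/4$ the system is controllable, since (b) and (c) fail.

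The system in \cite[Example 3.2]{RSS} has $\cos^2\theta=1/n$, and there the dome is stated to be its invariant control set. That statement needs this correction: the system is controllable. One can also see this directly. For that angle the average of $hAh^{-1}$ over $H$ is zero, so $-A\in L(K)$ whenever $K$ is an invariant cone.
\end{explo}

Next we allow an arbitrary drift, while the control vector fields are geodesic.

\begin{teo}\label{drift}
Let $n\geq4$ and let $\Gamma$ be an irreducible analytic family of dimension at least two. Suppose that $\Gamma$ has an element of positive trace and is not polar for an indefinite form. For any $Y\in\msl(n,\R)$, the system
$$\{Y+uX_t^0\mid u\geq0,\ t\in N\}$$
is not controllable if and only if
\begin{equation}\label{pos}
\phi_s(e^{\tau Y}v_t)\geq0\qquad\hbox{for all }\tau\geq0\hbox{ and }s,t\in N.
\end{equation}
In that case $\Theta(S)=\{1\}$, and the invariant control set in $\PP^{n-1}$ is $[K]$, where $K$ is the closed convex cone generated by the vectors $e^{\tau Y}v_t$, $\tau\geq0$.
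\end{teo}
\begin{profe}
The LARC holds by Lemma \ref{larc}, and $\cl S$ contains $e^{\tau X_t^0}$ for $\tau\geq0$. If $k\in\Theta(S)$, then $\Gamma$ is $k$-positive, and only alternative (i) of Theorem \ref{general} is possible. So $k=1$ and all traces are nonnegative. By Lemma \ref{easy}, an $S$-invariant cone contains every $v_t$ and its dual contains every $\phi_s$. This gives \eqref{pos}.

Conversely, under \eqref{pos} the cone $K$ is proper and $S$-invariant. By Lemma \ref{star}, $K_S$ is closed under adding nonnegative multiples of the $v_t$ and under the flow of $Y$. Alternating these operations produces every sum $\sum_i\lambda_ie^{\tau_iY}v_{t_i}$ with $\lambda_i\geq0$ and $\tau_1\geq\tau_2\geq\cdots\geq0$. Hence $K_S=K$.
\end{profe}

We finish with the convex hull question of \cite{RSS}. For $E\subset\PP^{n-1}$ let $\Gamma_E$ consist of the matrices $(vv^t)^0$ with $[v]\in E$ and $|v|=1$. They induce gradient vector fields of height functions, and $E$ is their set of attractors. Call a set {\it geodesically convex} if it contains the minimal geodesic between any two of its points whenever this geodesic is unique. The nonconstant trajectories of $\Gamma_E$ follow such geodesics. So a closed geodesically convex set containing $E$ is invariant under $\Gamma_E$.

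\begin{coro}\label{hull}
Let $n\geq4$ and let $E\subset\PP^{n-1}$ be a connected analytic submanifold of dimension at least two, contained in no hyperplane. Then the invariant control set of $\Gamma_E$ in $\PP^{n-1}$ is the closed geodesic convex hull of $E$. The system is controllable if and only if a connected component of the preimage of $E$ in $S^{n-1}$ contains two points with negative inner product.
\end{coro}
\begin{profe}
Take such a component as $N$ and apply Theorem \ref{drift} with $Y=0$. The family is polar for the Euclidean form, and hence for no indefinite form. This gives the controllability criterion. The hull is closed and invariant, so it contains the invariant control set. This settles the controllable case. In the other case the inner product is nonnegative on $K$, so $[K]$ is geodesically convex. Since it contains $E$, it equals the hull.
\end{profe}

\begin{explo}\label{circle}
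We show that case (c) occurs and that Corollary \ref{hull} fails for curves. Let $n=2d\geq4$, and let $B$ be skew-symmetric with eigenvalues $\pm i,\pm3i,\dots,\pm(2d-1)i$. Then $H$ is a circle and $e^{\pi B}=-I$. Let $X=vv^t$ with $|v|=1$. The matrix $B_0$ is skew-symmetric of odd order, and $\gamma(t)=-\langle b,e^{tB_0}b\rangle$.

If $v$ lies in the plane of frequency one, then $f(t)=\cos t$ and $\ker B_0=\R b$. Perturb $v$ slightly, so that it has a nonzero component in each invariant plane. Then the family $\Gamma$ is irreducible, and $f$ still has exactly two zeros on $H$. The kernel of $B_0$ is still a line, and the component $b_0$ of $b$ in it is close to $b$. Hence
$$\gamma(t)\leq-|b_0|^2+|b-b_0|^2<0.$$
So (c) holds, while (a) and (b) fail.

Let $E$ be the closed curve $\{[e^{tB}v]\}$. By Lemmas \ref{larc} and \ref{suff}, the system $\Gamma_E$ satisfies the LARC and is not controllable. Its invariant control set is thus a proper subset of $\PP^{n-1}$ with nonempty interior.

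The closed geodesic convex hull $Z$ of $E$ contains this set, so it contains an open ball $E'$. Moreover, $Z$ is invariant under the semigroup $S'$ of $\Gamma_{E\cup E'}$. If $Z\neq\PP^{n-1}$, then $S'\neq\Sl(n,\R)$, and Theorem \ref{general} applied to $E'$ gives $\Theta(S')=\{1\}$. Lemma \ref{easy}, applied to the curve, would then give $f\geq0$, which is false. Therefore $Z=\PP^{n-1}$, and the invariant control set is strictly smaller than the convex hull of the attractors.
\end{explo}

\end{document}
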